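# The best overlap of multistage selective freezing at infinite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective freezing was proposed by Wong and Nishimori to protect a decoder against a wrongly chosen temperature. We determine its best performance in the infinite-temperature limit of the infinite-range two-spin Sourlas code with Gaussian noise. Any number of stages is allowed, each freezing a prescribed fraction of the spins permanently. Let $\lambda$ be the ratio of signal to noise amplitudes, and let a vanishing fraction $\rho\ge 1/N$ of the $N$ bits be known. If $\ln(1/\rho)/4\lambda^2\to a>0$, we prove that the best limiting overlap is $\max(1-a,0)$. With one known bit, the threshold for a nonzero overlap is thus $\lambda^2=\frac14\ln N$. At fixed $\lambda$, no such schedule keeps a nonzero overlap at all temperatures.

## I. INTRODUCTION

A Sourlas code transmits products of message bits, and the receiver uses their noisy values as the couplings of a spin system [1]. The signs of the thermal averages give the best estimate of the message when the temperature matches the channel [2]. When the temperature is much too high, the system is paramagnetic and the estimate is poor.

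Wong and Nishimori [3] proposed selective freezing as a remedy. The spins with the largest thermal averages are fixed at their signs, and the others are equilibrated again. Their cavity calculation and simulations showed that two stages make the overlap much less sensitive to overheating, especially when the frozen *fraction* is prescribed. They expected additional stages to improve the robustness further. They also noted that their process does not enlarge the ordered phase, and left open what other multistage processes could achieve.

Here we find how much additional stages can achieve under the strongest overheating. Freezing by fractions has a nontrivial limit as the temperature tends to infinity, because it uses only the signs and the ranking of the thermal averages. For the two-spin code in this limit, with a small fraction $\rho$ of known bits, the best overlap over all prescribed schedules is asymptotically

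$$
\max\Big(1-\frac{\ln(1/\rho)}{4\lambda^2},\,0\Big). \tag{1}
$$

One stage needs $\rho$ of order $\lambda^{-2}$ to produce a nonzero overlap. Many stages reduce this to $\rho=e^{-(4+o(1))\lambda^2}$, and no schedule reduces it further. The upper bound also limits any guarantee that is to hold at all temperatures.

Equilibrium at a mismatched temperature has since been treated rigorously [4,5], and the matched decoder is known to succeed for $\lambda>1$ [6]. These results involve no freezing. Lower bounds for matrix-vector queries [7] apply to multistage algorithms, but only up to about $\ln N/\ln\lambda$ stages. Our bound allows as many as $N-1$. The infinite-temperature rule is related to the highest-confidence-first method of Chou and Brown [8]. The idea that greedy growth amplifies a small imbalance appears in the work of Condon and Karp on planted partitions [9]. We know of no earlier sharp threshold for this rule, or optimization over its schedules.

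The proof represents the local fields as Brownian particles, the outermost of which are removed at each stage. Couplings by rank are standard for related particle systems [10–12], and our density estimates are in the spirit of Bakry and Ledoux [13]. Two further difficulties arise here. The removed particles feed back on the others through a signal as small as $N^{-1/2}$, and the estimates must be sharp for arbitrarily irregular schedules.

Section II states the result, and Section III introduces the particle system. Section IV proves the bound for all schedules, and Section V gives schedules attaining it. Section VI discusses the scope of the result. Finite-size estimates and the order of limits are treated in the appendices.

## II. FORMULATION

A message $\xi\in\{\pm1\}^N$ is received as

$$
J_{ij}=\frac{\lambda}{N}\xi_i\xi_j+\frac{Z_{ij}}{\sqrt N},\qquad i<j,
$$

with independent standard Gaussians $Z_{ij}$, and $J_{ji}=J_{ij}$, $J_{ii}=0$. This is the $p=2$ model of Ref. [3] with $J=1$ and $\lambda=2j_0$. The decoder uses the weight $\exp(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j)$.

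A *schedule* is a deterministic sequence $1\le n_0<n_1<\dots<n_K=N$. We write $t_k=n_k/N$ and $\rho=t_0$. Initially $n_0$ spins are frozen at their true values; the choice $n_0=1$ only fixes the global sign. In stage $k=0,\dots,K-1$, the thermal averages are computed with the frozen spins held fixed. The $n_{k+1}-n_k$ free spins with the largest $|\langle\sigma_i\rangle|$ are then frozen at ${\rm sgn}\langle\sigma_i\rangle$. Ordinary decoding has $K=1$, and the process of Ref. [3] has $K=2$. The final overlap is $M(\beta)=N^{-1}\sum_i\xi_i\sigma_i$.

As $\beta\to0$,

$$
\langle\sigma_i\rangle=\beta h_i+O(\beta^2),\qquad h_i=\sum_{j\ {\rm frozen}}J_{ij}\sigma_j .
$$

Almost surely there are no ties or zero fields. For all sufficiently small $\beta$, the decoder therefore ranks the spins by $|h_i|$ and freezes them at ${\rm sgn}\,h_i$. Let $M$ be the resulting overlap. By bounded convergence,

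$$
\inf_{\beta>0}\mathbb E M(\beta)\le\mathbb E M . \tag{2}
$$

Appendix B shows that for fixed $\lambda,\rho,K$ one may equally take $N\to\infty$ before $\beta\to0$. For one stage, $\mathbb EM=\rho+(1-\rho)\,{\rm erf}(\lambda\sqrt{\rho/2})$.

**Theorem.** *Let $N\to\infty$, with $\lambda>0$ and the schedule depending on $N$. Suppose that $\rho\to0$ and $\ln(1/\rho)/4\lambda^2\to a\in(0,\infty]$.*

*(i) For every sequence of schedules, $|M|\le\max(1-a,0)+o(1)$ in probability.*

*(ii) Let $a<1$. Suppose that stage $0$ freezes $\lceil\lambda^{-1/2}N\rceil$ spins, and that each later stage freezes at most $\delta N$, where $\delta=o(\lambda^{-2})$. Then $M\to1-a$ in probability.*

Thus any number of stages $K\gg\lambda^2$ suffices to reach the optimum. When $a$ is finite, we will use

$$
\lambda\to\infty,\qquad \lambda^2=O(\ln N),\qquad \sqrt\rho=e^{-(2a+o(1))\lambda^2}.
$$

Positive constants $c,C$ may depend on $a$ and on a small fixed number $\epsilon$.

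## III. THE PARTICLE SYSTEM

By a gauge transformation, take $\xi_i=1$. Let $m_k$ be the sum of the spins frozen before stage $k$, divided by $N$. Then $m_0=\rho$ and $m_K=M$.

The couplings between newly frozen spins and the remaining free spins have played no part in earlier decisions. Hence, jointly in law, the fields of the free spins in stage $k$ are

$$
h_i=W_i(t_k)+\lambda m_k, \tag{3}
$$

where the $W_i$ are $N-n_0$ independent standard Brownian motions.

### A. Comparison with a driven system

A *drive* is a deterministic, absolutely continuous function $d$ with $d(0)=0$. The *driven system* uses the same schedule, with $d(t_k)$ in place of $\lambda m_k$ in Eq. (3). Its accumulated overlaps, including the initial $\rho$, are denoted by $m_k^d$.

**Lemma 1.** *The two systems can be coupled so that, for every $k$, the inequalities $\lambda m_j\le d(t_j)$ for all $j\le k$ imply $m_{k+1}\le m^d_{k+1}$. The same holds with the inequalities reversed.*

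*Proof.* In each system, list the positions $W_i$ in increasing order, placing spins frozen to $\pm1$ at $\pm\infty$. Between stages, give the same Gaussian increment to entries of equal rank and sort again. This preserves coordinatewise order of the lists.

Perform each stage one particle at a time. The top finite entry goes to $+\infty$ if its sum with the bottom finite entry and twice the drive is positive. Otherwise the bottom finite entry goes to $-\infty$.

Suppose that the lists satisfy $x\le x'$ and that $x$ has the smaller drive. Both lists have the same number of finite entries. If $x'$ has more entries at $+\infty$, it is already $+\infty$ at the top finite rank of $x$. Likewise, $x$ is already $-\infty$ at the bottom finite rank of $x'$. Every possible move then preserves the order.

If the numbers at $+\infty$ agree, the finite ranks agree. Whenever $x$ removes its top entry, so does $x'$, and the order is again preserved. Finally, ordered lists have ordered overlaps. ∎

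### B. Reduction to one particle

Let $b_j$ be the smallest absolute field frozen in stage $j$ of the driven system. For a path $X$, let $g_k(X)$ be the sign of $X(t_j)$ at the first $j\le k$ with $|X(t_j)|\ge b_j$, and zero if there is none. The function $g_k$ is odd and nondecreasing in $X$.

Holding these thresholds fixed, and using a new Brownian motion $W$, define for any drive $\tilde d$

$$
F_k(\tilde d)=P\{g_k(W+\tilde d)=1\},\qquad \|\tilde d\|_k^2=\int_0^{t_k}\tilde d'(s)^2ds .
$$

The Cameron–Martin formula and Pinsker's inequality show that adding a drive $e$ changes the law of the path up to $t_k$ by at most $\|e\|_k/2$ in total variation.

**Lemma 2.** *Let $\rho\to0$ and $\lambda\to\infty$. For any sequence of schedules and drives $d$, with probability tending to one, the following hold for all $k$ with $\|d\|_k\le1$ and all $\tilde d$:*

$$
|2F_k(\tilde d)-t_{k+1}|\le\rho+N^{-1/5}+\|d\|_k+\|\tilde d\|_k, \tag{4}
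$$

$$
\big|m^d_{k+1}-\rho-(1-\rho)[F_k(d)-F_k(-d)]\big|\le\lambda^{1/4}N^{-1/2}+N^{-1/7}\|d\|_k, \tag{5}
$$

$$
|m^d_{k+1}-\rho|\le\sqrt{t_{k+1}/N}\,\ln N+2t_{k+1}^{3/4}\|d\|_k . \tag{6}
$$

The proof is in Appendix A. We work on this event from now on.

### C. Linear response

Fix a base drive $\tilde d$, and send the particle to $\pm\infty$ when it first crosses a threshold at a stage. Let $U(t,x)$ be twice the probability that it lies to the right of $x+\tilde d(t)$, and put $p=-U_x$. Add a perturbation $\theta e$ to the drive, keeping the frame fixed, and put $w=\partial_\theta U|_{\theta=0}$. With $L=\partial_t-\frac12\partial_x^2$, between stages we have

$$
LU=0,\qquad Lp=0,\qquad Lw=e'p. \tag{7}
$$

At a stage, $U$ and $w$ are replaced outside the surviving interval by their values at its nearer endpoint, and $p$ is replaced there by zero. We call this *clamping*. At the right endpoint in stage $k$,

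$$
U=2F_k(\tilde d),\qquad w=R_k(\tilde d):=2\,\partial_\theta F_k(\tilde d+\theta e)|_{\theta=0}.
$$

If $e'\ge0$, then $w\ge0$. Clamping preserves any inequality between $w$ and a function of $(t,U)$.

Between stages we use the maximum principle: a bounded function $D$ is nonnegative if it is nonnegative on the parabolic boundary and $LD\ge0$ wherever $D<0$. For a function $\Psi(t,U)$,

$$
L\Psi=\Psi_t-\tfrac12\Psi_{UU}\,p^2 .
$$

Consequently, if $\Psi\ge0$ is concave in $U$ where it is positive, then between stages

$$
\begin{aligned}
\Psi_t\ge\tfrac12\Psi^2\Psi_{UU}&\quad\text{preserves}\quad p\le\Psi,\\
\Psi_t\le\tfrac12\Psi^2\Psi_{UU}&\quad\text{preserves}\quad p\ge\Psi .
\end{aligned}\tag{8}
$$

Clamping always preserves the first bound. It preserves the second if $\Psi$ vanishes on the clamped region.

## IV. THE BOUND FOR ARBITRARY SCHEDULES

In Subsections A and B, assume that for some $\eta\in[\rho,\frac12]$,

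$$
|2F_j(\tilde d)-t_{j+1}|\le\eta \tag{9}
$$

at all stages under consideration. Put $y=U-t+2\eta$. Since $U\ge2F_j(\tilde d)$ after stage $j$, and $t_0\le\eta$, we have $\eta\le y\le3$.

### A. The density of fields

There is an absolute constant $c_0\ge4$ such that

$$
p\le2\sqrt y+q(t,y),\qquad q(t,y)=c_0\,y^{9/10}t^{-1/2}. \tag{10}
$$

Before $t_0$, we have $y\ge U$. The bound then follows by taking $c_0$ large, because the Gaussian density is at most a constant times the $9/10$ power of its upper tail.

For $\Psi=2\sqrt y+q$, the time derivative at fixed $U$ is

$$
\Psi_t=-\frac q{2t}-y^{-1/2}-\frac{9q}{10y}.
$$

Using $\Psi^2\ge4y+4q\sqrt y$ and $\Psi^2\ge q^2$, we also have

$$
-\tfrac12\Psi^2\Psi_{UU}=\Psi^2\Big(\frac1{4y^{3/2}}+\frac{9q}{200y^2}\Big)\ge y^{-1/2}+\frac qy+\frac{9q^3}{200y^2}.
$$

The last term is at least $q/2t$ when $c_0\ge4$ and $y\le3$. Hence Eq. (8) proves Eq. (10).

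### B. The response

Suppose that $f=e'$ is continuous, nonnegative and nondecreasing. Define $\Gamma=\Gamma_0+\Gamma_1$ by

$$
\Gamma_0(t,y)=2\int_0^tf(s)\,\mathbb E|\sqrt y+W(t-s)|\,ds,\qquad
\Gamma_1(t,y)=\int_0^tf(s)\,q(s,y+t-s)\,ds .
$$

Both functions increase with $y$. We claim that $w\le\Gamma(t,y)$, and hence

$$
R_k(\tilde d)\le\Gamma(t_k,\ t_{k+1}-t_k+3\eta). \tag{11}
$$

Write $v=\sqrt y$ and $G(t,v)=\Gamma_0(t,v^2)$. Then $G_t=\frac12G_{vv}+2vf$ and $G_v(t,0)=0$. If $\phi_\ell$ is the centered Gaussian density of variance $\ell$, then

$$
-G_{vvv}=4\int_0^t f(t-\ell)\,\frac v\ell\,\phi_\ell(v)\,d\ell\in[0,4f(t)],
$$

because $(v/\ell)\phi_\ell(v)$ is a first-passage probability density in $\ell$. Therefore

$$
\Lambda:=\frac{G_v}v-G_{vv}=-\frac1v\int_0^v z\,G_{vvv}(t,z)\,dz\in[0,2vf(t)].
$$

With $u=p/2v$, the chain rule gives

$$
L\Gamma_0=2vf-\tfrac12\Lambda(1-u^2)\ge f\min(p,2\sqrt y).
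$$

For $u\le1$, the last step uses $(1-u^2)/2\le1-u$.

Since $\Gamma_1$ is concave in $y$, we have $L\Gamma_1\ge fq$. Equations (7) and (10) now give $L(\Gamma-w)\ge0$. Both $\Gamma$ and $w$ vanish as $t\to0$, so the claim follows.

### C. The overlap

We prove part (i). We may assume $a\le1$. Otherwise, carry out the estimates below with the larger value $\bar\lambda=\frac12\sqrt{\ln(1/\rho)}$, for which $a=1$. A nonnegative drive that dominates $\bar\lambda m_k$ also dominates $\lambda m_k$.

Fix a small $\epsilon>0$, and set

$$
r=2\lambda^2(1+\epsilon)^2,\qquad t_*=\frac{a(1-\epsilon)}{(1+\epsilon)^2},\qquad \nu=2\lambda\Big(\sqrt\rho+\frac{\ln N}{\sqrt N}\Big).
$$

Use the drive $d=d_1+e$, where $e(0)=0$ and

$$
d_1(t)=\nu\min(\sqrt t,\,t/\sqrt\rho),\qquad e'(t)=f(t)=\lambda^{30}\nu\exp(rt+\lambda^{3/2}\sqrt t).
$$

For large $N$, we have $\|d_1\|_k\le2\lambda\nu$. Since $\rho\ge1/N$, we also have $\nu\le C\lambda^3\sqrt\rho$. Thus $\|d\|_k\le e^{-c\lambda^2}$ whenever $t_k\le t_*$. By Eq. (4), condition (9) holds at these stages for all $\tilde d=\theta e$ with $|\theta|\le1$, with $\eta=e^{-c\lambda^2}$ after decreasing $c$.

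We show that

$$
\lambda m^d_{k+1}\le d(t)\qquad\text{whenever } t:=t_{k+1}\le t_*. \tag{12}
$$

**Early stages.** If $t\le\lambda^{-20}$, then $\|e\|_k\le2e(t)/\sqrt t$. Equation (6) and $\rho\le t$ give

$$
\lambda m^d_{k+1}\le\tfrac12\nu\sqrt t+4\lambda^2t^{1/4}d(t)\le d(t).
$$

**Later stages.** If $t>\lambda^{-20}$, then $e(t)\ge\lambda^{-20}f(t)/2\ge\lambda^{10}\nu/2$. The quantities $\rho$ and $\|d_1\|_k$, and the errors in Eq. (5), are therefore all $o(e(t)/\lambda)$. Integrating the response from $-e$ to $e$ gives

$$
\lambda m^d_{k+1}\le\lambda\sup_{|\theta|\le1}R_k(\theta e)+o(e(t)). \tag{13}
$$

To estimate $\Gamma$, give $s\in[0,t]$ the probability density $f(s)/e(t)$. The logarithmic derivative of $f$ on this interval is at least $r_t=r+\lambda^{3/2}/(2\sqrt t)$. Hence $t-s$ is stochastically smaller than an exponential variable of rate $r_t$, and $s$ is stochastically larger than a uniform variable. The same is true with $t_k$ in place of $t$.

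Brownian motion at an exponential time of rate $r$ has a Laplace distribution of rate $\sqrt{2r}$. As $\mathbb E|\sqrt y+W(\ell)|$ increases with $\ell$,

$$
\Gamma_0(t_k,y)\le2e(t_k)\Big(\sqrt y+\frac{\exp(-\sqrt{2ry})}{\sqrt{2r}}\Big)\le\sqrt{2/r}\,(1+ry)\,e(t_k).
$$

Moreover, $e(t)\ge\exp[r(t-t_k)]\,e(t_k)$. Whatever the size of the stage, it follows that

$$
\lambda\Gamma_0(t_k,t-t_k+3\eta)\le\frac{1+o(1)}{1+\epsilon}\,e(t).
$$

For the other term, the definition gives $\Gamma_1(t_k,t-t_k+3\eta)\le\Gamma_1(t,3\eta)$. Hölder's inequality with exponents $3/2$ and $3$ yields

$$
\frac{\Gamma_1(t,3\eta)}{e(t)}\le\frac C{\sqrt t}\Big[\min(t,1/r_t)^{9/10}+\eta^{9/10}\Big]\le C\lambda^{-6/5}.
$$

In the last step, bound the minimum by $t$ when $t\le\lambda^{-3}$, and by $2\sqrt t\,\lambda^{-3/2}$ otherwise. Equations (11) and (13) now prove Eq. (12).

Since $\lambda m_0\le d(t_0)$, Lemma 1 and induction give $\lambda m_j\le d(t_j)$ whenever $t_j\le t_*$. Let $k$ be the last such index. Lemma 1 and Eq. (6) give $m_{k+1}\le o(1)$, and so

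$$
M\le m_{k+1}+1-t_{k+1}\le1-t_*+o(1).
$$

The sequence $m^{-d}-\rho$ has the law of $-(m^d-\rho)$. Comparison with $-d$ therefore gives the same bound for $-M$. Letting $\epsilon\to0$ proves part (i).

## V. SCHEDULES ATTAINING THE BOUND

### A. The drive and the initial stage

Take a schedule as in part (ii). Choose a small $\epsilon>0$ with $s_1:=a/(1-\epsilon)^2+2\epsilon<1-2\epsilon$. Define

$$
r(t)=\min\Big\{2\lambda^2(1-\epsilon)^2,\ \frac{\ln\lambda}{(t-s_1)_+}\Big\},\qquad s_2=s_1+\lambda^{-1/10}\ln\lambda,
$$

$$
A(t)=\lambda^{-1/5}\exp\Big(-\int_t^{s_2}r(s)\,ds\Big).
$$

Here $z_+=\max(z,0)$. On $[0,s_2]$ we have $r\ge r(s_2)=\lambda^{1/10}$ and $|r'|/r^2\le1/\ln\lambda$. Also $A(\epsilon)\le e^{-c\lambda^2}\sqrt\rho$.

Use the drive $d=d_0+e$, with

$$
d_0(t)=\lambda\min(t,\rho),\qquad e(t)=(A(t)-A(\epsilon))_+ .
$$

Then $\|d_0\|_k=\lambda\sqrt\rho$. Since $(rA^2)'\ge r^2A^2$, we have $\|e\|_k\le\sqrt{r(t_k)}A(t_k)$. The function

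$$
\eta(t)=\delta+\rho+N^{-1/5}+2\lambda\sqrt\rho+2\sqrt{r(t)}A(t)
$$

is increasing. It satisfies $r\eta\to0$ uniformly on $[0,s_2]$, because $r^{3/2}A$ increases to $\lambda^{-1/20}$.

For the base drives $\tilde d=\pm(d_0+\theta e)$ with $0\le\theta\le1$, Eq. (4) gives condition (9) at stage $j$ with $\eta=\eta(t_j)$. It also gives

$$
2F_0(\pm\tilde d)\le2\lambda^{-1/2},\qquad 2F_j(\pm\tilde d)\le t_j+\eta(t_j)\quad(j\ge1). \tag{14}
$$

The initial stage supplies a lasting imbalance:

$$
F_k(d_0)-F_k(-d_0)\ge\tfrac13\lambda^{1/2}\sqrt\rho\qquad\text{for all }k. \tag{15}
$$

Indeed, Eq. (4) gives $P(|W(\rho)|\ge b_0)\sim\lambda^{-1/2}$, so $b_0/\sqrt\rho\sim\sqrt{\ln\lambda}$. The event $|W(\rho)-b_0|<\lambda\rho$ consequently has probability at least $\lambda^{1/2}\sqrt\rho$. On this event $W+d_0$ exits to the right, while $W-d_0$ survives stage 0.

The drive $d_0$ is constant afterwards. A particle starting at zero would later exit to the right with probability at most $1/2$, by symmetry. Starting within $b_0$ of zero changes this probability by at most $b_0/\sqrt{t_1-t_0}=o(1)$. Equation (15) follows from the monotonicity of $g_k$.

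### B. The density of fields

Put $S=r(t)(U-t)$. For every fixed $S_1$, we claim that

$$
S\ge-o(1),\qquad \sqrt r\,p=2\sqrt{S_+}+o(1) \tag{16}
$$

uniformly on $\epsilon\le t\le s_2$, $S\le S_1$, and in the above base drives. The first assertion and the upper bound on $p$ follow from Section IV A, applied up to time $t$ with $\eta=\eta(t)$.

For the lower bound, fix a final time $\bar t\in[\epsilon,s_2]$. For $t\le\bar t$, put

$$
\tau(t)=\max\{t+\eta(\bar t),\ 2\lambda^{-1/2}+(1-\lambda^{-1/4})t\},\qquad B=1-\tau\ge\epsilon .
$$

By Eq. (14), $|U-1|\ge B$ on every clamped region. We apply the second line of Eq. (8) twice. In both cases the bound holds for small $t$, since $p\to\infty$ wherever $U$ stays away from $0$ and $2$.

First take $\Psi=[B^2-(U-1)^2]_+^{1/2}$. Where it is positive,

$$
\Psi_t=-\tau'B/\Psi\le-B^2/2\Psi=\tfrac12\Psi^2\Psi_{UU}.
$$

Thus $p\ge\epsilon$ where $U=1$.

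Next let $\chi$ be the increasing solution of $\chi'=2/\chi-2/\epsilon$ with $\chi(0)=0$, extended by zero to negative arguments. On the positive axis it is concave and satisfies

$$
\chi<\epsilon,\qquad \tfrac12\chi^2\chi''=-\chi',\qquad \chi(y)\sim2\sqrt y\quad(y\to0).
$$

The function $\Psi=(1-\lambda^{-1/4})^{1/2}\chi(U-\tau)$ obeys the second line of Eq. (8), because $\tau'\ge1-\lambda^{-1/4}$. It lies below $p$ on the boundary $U=1$, and hence throughout $U\le1$. Since $\tau(\bar t)=\bar t+\eta(\bar t)$ for large $N$, Eq. (16) follows.

### C. The response

The function $\gamma(S)=2\sqrt S+\sqrt2\exp(-\sqrt{2S})$ is increasing and concave, and satisfies $\gamma-\gamma'-2S\gamma''=2\sqrt S$. The entire function $\cosh\sqrt{2S}$ solves the homogeneous equation. With $\kappa=\epsilon/10$, set

$$
\psi(S)=\gamma(S+\kappa^2/16)-\kappa-\kappa\cosh\sqrt{2S}.
$$

This function is smooth near zero, with $\psi(0)\ge\sqrt2-2\kappa$. It is negative at some fixed $S_1>0$, and

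$$
\psi-\psi'-2S\psi''\le2\sqrt S-\kappa/2\qquad(S\ge0).
$$

Equation (16) and $|r'|/r^2\to0$ imply, for $\epsilon\le t\le s_2$ and $S\le S_1$, that

$$
L\big[Ar^{-1/2}\psi(S)\big]=A\sqrt r\,\big[\psi-\psi'-2S\psi''+o(1)\big]\le rAp=Lw .
$$

On the boundary $S=S_1$ we have $w\ge0>\psi$. Subtracting $CA(\epsilon)$ takes care of the initial condition at $t=\epsilon$. The maximum principle gives $w\ge Ar^{-1/2}\psi(S)-CA(\epsilon)$.

At the right threshold $S=o(1)$, by Eq. (14). Hence

$$
R_k(\tilde d)\ge(\sqrt2-3\kappa)\frac{A(t_k)}{\sqrt{r(t_k)}}-CA(\epsilon). \tag{17}
$$

This also holds for $t_k<\epsilon$, when the right side is negative.

### D. The overlap

Integrate Eq. (17) from $d_0$ to $d$ and from $-d$ to $-d_0$, and insert the result and Eq. (15) into Eq. (5). Since $\rho\ge1/N$, the imbalance (15) exceeds the sum of $\lambda^{1/4}N^{-1/2}$, $N^{-1/7}\lambda\sqrt\rho$ and $CA(\epsilon)$ by a diverging factor. The remaining error is $N^{-1/7}\sqrt rA=o(A/\sqrt r)$. Therefore

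$$
m^d_{k+1}\ge\rho+(\sqrt2-4\kappa)\frac{A(t_k)}{\sqrt{r(t_k)}}\qquad(t_k\le s_2). \tag{18}
$$

In particular, $\lambda m^d_{k+1}\ge\lambda\rho+(1+\epsilon/2)A(t_k)$. This is at least $d(t_{k+1})$: for $k=0$ we have $e(t_1)=0$, and for $k\ge1$ we have $A(t_{k+1})=(1+o(1))A(t_k)$.

Since $\lambda m_0=d(t_0)$, Lemma 1 and induction transfer Eq. (18) to the actual decoder. At the last stage with $t_k\le s_2$, it gives $m_{k+1}\ge\lambda^{-1/4}$.

By the reflection principle and Markov's inequality, with probability tending to one at most $N/\lambda$ of the paths $W_i$ reach $-\sqrt\lambda$ before time 1. While $m_j\ge\lambda^{-1/2}$, only these spins can be frozen incorrectly. They can lower the overlap by at most $1/\lambda$, so this condition persists to the end. Thus

$$
M\ge1-s_2-\delta-2/\lambda=1-s_1-o(1).
$$

Letting $\epsilon\to0$ and using part (i) proves part (ii).

## VI. DISCUSSIONS

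The constant in Eq. (1) has a simple origin. The known bits provide an initial overlap of order $\sqrt\rho$, up to powers of $\lambda$. Freezing a fraction $t$ of the spins amplifies it by at most $\exp[(2t+o(1))\lambda^2]$, and small stages attain this rate. The spins frozen during the amplification are asymptotically uncorrelated with the message, and they cannot be corrected later.

At infinite temperature, the expectation of Ref. [3] is thus confirmed, with a precise limit. With one known bit, additional stages lower the required $\lambda^2$ from order $N$ to $\frac14\ln N$. They cannot make it bounded, although the matched decoder needs only $\lambda>1$. Even at $\lambda^2=2\ln N$, the best overlap is $7/8$. By Eq. (2), these upper bounds also apply to the worst performance of a schedule over all temperatures.

The theorem does not determine the best overlap at a fixed finite temperature, where the free spins interact and Eq. (3) no longer holds. It also leaves out schedules chosen from the received data, and processes that release frozen spins.

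## APPENDIX A: FINITE-SIZE ESTIMATES

We prove Lemma 2. Hold $d$ constant after the last stage with $\|d\|_k\le1$; this does not affect the stages in question. Let $P$ be the law of $X=W+d$, and let $P_n$ be the empirical law of the $n=N-n_0$ paths $X_i$, continued after freezing.

**Uniformity in the thresholds.** For any fixed path functional $H$ with $|H|\le1$, with probability at least $1-N^{-3}$,

$$
\sup_{k,\,b,\,\pm}\big|(P_n-P)\big(H\,1\{g_k=\pm1\}\big)\big|\le CN^{-1/4}\ln^2N. \tag{A1}
$$

To see this, cover $[1/N,1]$ by cells with endpoints $u_j=(1+N^{-1/2})^j/N$. There are $Q=O(\sqrt N\ln N)$ cells. Put $\omega_j=N^{-1/4}\sqrt{u_j}\ln N$. Apart from an event of probability smaller than every power of $1/N$, a path stays within $\omega_j$ of $x_j=X(u_j)$ throughout each cell $j$.

Let $\hat b_j$ be the smallest threshold among the stages up to $k$ in cell $j$, or infinity if there is none. Let $\hat g$ be the exit sign for these coarse thresholds. For paths with the stated regularity,

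$$
\hat g(x-\omega)\le g_k(X)\le\hat g(x+\omega). \tag{A2}
$$

Indeed, $x+\omega$ cannot exit to the left in a cell that $X$ survives. It reaches the right threshold in a cell where $X$ exits to the right. This gives the upper inequality, and reflection gives the lower one.

The shift $\omega$ has Cameron–Martin norm $O(N^{-1/4}\ln^{3/2}N)$. This bounds the difference between the exit probabilities of the two sides of Eq. (A2). As $\hat b$ varies, each side takes at most $(n+1)^Q$ patterns on $n$ sample paths. Symmetrization and the bounded-difference inequality [14] bound the empirical errors of their indicators, with or without the factor $H$, by $C\sqrt{Q\ln n/n}$ with the required probability. This proves Eq. (A1).

Take $H=1$. The empirical exit fraction is $(t_{k+1}-\rho)/(1-\rho)$, which is within $\rho$ of $t_{k+1}$. The total variation bound for a change of drive now gives Eq. (4).

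**Independence of the signs.** Fix a stage $l$, and condition on the unordered pairs $\{X_i,-X_i\}$ on $[0,t_l]$. These pairs determine all thresholds and exit times through stage $l$. By the Cameron–Martin formula, the orientations are conditionally independent, and any odd functional $G$ has conditional mean

$$
G(X_i)\tanh I_i,\qquad I_i=\int_0^{t_l}d'\,dX_i .
$$

Consequently, for $k\le l$,

$$
m^d_{k+1}-\rho=\frac1N\sum_i g_k(X_i)\tanh I_i+\zeta_k . \tag{A3}
$$

Here the $N\zeta_k$ are partial sums of conditionally independent centered variables, each with range of length at most 2. The $k$th sum has at most $Nt_{k+1}$ terms. For fixed thresholds, we likewise have $P(g_k\tanh I)=F_k(d)-F_k(-d)$.

The $I_i$ are independent Gaussians whose mean and variance both equal $\|d\|_l^2$. Truncate $\tanh I$ at $\pm\|d\|_l\ln N$ and apply Eq. (A1). Simultaneously for all $k\le l$, this gives

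$$
\Big|\frac1N\sum_i g_k(X_i)\tanh I_i-(1-\rho)[F_k(d)-F_k(-d)]\Big|\le N^{-1/5}\|d\|_l . \tag{A4}
$$

With $l=k$, Hoeffding's inequality and a union bound give $|\zeta_k|\le\sqrt{t_{k+1}/N}\ln N$ for every $k$. Together with Eq. (A4), this proves Eq. (5) when $\|d\|_k>N^{-1/3}$.

For the remaining stages, take $l$ to be the last of them. Kolmogorov's inequality gives $\max_{k\le l}|\zeta_k|\le\frac12\lambda^{1/4}N^{-1/2}$ with probability tending to one. The error in Eq. (A4) is at most $N^{-8/15}$, so Eq. (5) holds again.

Finally take $l=k$. Since $\mathbb EI_i^4\le10\|d\|_k^4$, a fourth-moment bound for sample means gives $N^{-1}\sum_iI_i^4\le16\|d\|_k^4$, except with probability $O(N^{-2})$. A union bound over $k$ and Hölder's inequality in Eq. (A3) prove Eq. (6). ∎

## APPENDIX B: THE ORDER OF LIMITS

For fixed $\lambda$, $\rho>0$ and $K$, we show that

$$
\lim_{\beta\to0}\limsup_{N\to\infty}\mathbb E|M(\beta)-M|=0 .
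$$

With probability tending to one, the coupling matrix has operator norm $\|J\|\le\lambda+3$. For any frozen configuration, a free spin satisfies $\langle\sigma_i\rangle=\langle\tanh\beta(J\sigma)_i\rangle$. The vector of free averages therefore has Euclidean norm at most $\beta\|J\|\sqrt N$. Using $|\tanh u-u|\le u^2$, we obtain

$$
\frac1N\sum_{i\ {\rm free}}\big|\langle\sigma_i\rangle/\beta-h_i\big|\le2\beta\|J\|^2 .
$$

Frozen configurations differing at $\alpha N$ sites produce fields whose mean absolute difference is at most $2\|J\|\sqrt\alpha$. By Eq. (3), every interval of length $u$ contains at most $(u/\sqrt\rho+o(1))N$ fields of the infinite-temperature process. Hence a small mean error in the fields changes only a small fraction of the selections and signs. Induction over the $K$ stages proves the assertion. ∎
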